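\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath, natbib, float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newfloat{algorithm}{htbp}{loa}
\floatname{algorithm}{Algorithm}
\DeclareMathOperator{\E}{E}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\algline}{\rule{\textwidth}{0.2mm}}

\title{The price of tuning lazy ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lazy approximate Bayesian computation (ABC) runs a cheap initial stage of each simulation and completes it with some probability $\alpha$. The best $\alpha$ depends on acceptance probabilities which must be learned by simulation. This paper finds what that learning costs. The setting is rejection sampling with one stopping decision, stage costs $\delta$ and $1$, and $d$ independent decision statistics of known continuous distribution. The price of tuning is the minimax ratio of mean squared error to the error bound of the best monotone $\alpha$. Suppose the budget is $B \geq m/\delta$ and the acceptance rate is at least $m/B$, where $m=\delta^{-a}$ and $0<a<1$. As $\delta \to 0$, the price of tuning from a standard ABC pilot run is asymptotic to $\log^d(1/(\delta m))/d!$. Unbiased algorithms can divide this by $2^d$ and no more. Arbitrary algorithms can divide it by $2^d e$ and no more. If the acceptance probability is known to be monotone, the prices for pilot-tuned and adaptive lazy ABC each fall by a factor $2^d$, while a biased algorithm has a price of smaller order. For $a>1$ tuning is asymptotically free.
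\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) fits a model by simulating from it and keeping the parameters whose output resembles the data \citep{Marin:2012}. Most of its time goes on simulations which are rejected. Lazy ABC \citep{Prangle:2016} recovers some of this time. It pauses each simulation, calculates decision statistics $\phi$, continues with probability $\alpha(\phi)$, and weights an acceptance by $1/\alpha(\phi)$. When continuation times are constant, \citeauthor{Prangle:2016} shows that the best choice has the form $\min\{1,\lambda \gamma(\phi)^{1/2}\}$, where $\gamma(\phi)$ is the probability of acceptance given $\phi$.

In practice $\gamma$ is estimated from a pilot run of standard ABC. This requires extrapolation to regions where the pilot has no acceptances, and an underestimate there produces large weights. \citet{Prangle:2016} identifies this as the hardest part of tuning, and asks for robust choices of $\alpha$ and for versions which adapt during the run. This paper determines how much such developments can achieve in the worst case.

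The setting is rejection sampling in which the initial stage costs $\delta$, the continuation costs $1$, and $\phi$ has $d$ independent coordinates of known continuous distribution. The benchmark is lazy ABC with the best monotone $\alpha$, chosen knowing $\gamma$. An algorithm has budget $B\geq m/\delta$ and must handle every simulator with acceptance rate at least $m/B$. So standard ABC would produce roughly $m$ or more acceptances. The \emph{price of tuning} is the smallest factor by which an algorithm's mean squared error must, for some simulator, exceed the benchmark's error bound.

The main result is Table \ref{tab:price}, which gives the price to leading order when $m=\delta^{-a}$, $0<a<1$ and $\delta\to0$. For arbitrary $\gamma$, the best method based on a standard pilot run can be improved by a factor $2^d$, by making the pilot itself lazy. No unbiased algorithm does better. Allowing bias gains one more factor of $e$, and no algorithm gains more. If $\gamma$ is known to be monotone, allowing bias improves on adaptive lazy ABC by an unbounded factor.

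\begin{table}[htp]
\centering
\fbox{\begin{tabular}{l|cc}
Class of algorithms & Arbitrary $\gamma$ & Monotone $\gamma$ \\
\hline
Pilot-tuned lazy ABC & $1$ & $2^{-d}$ \\
Adaptive lazy ABC & $2^{-d}$ & $4^{-d}$ \\
All algorithms & $2^{-d}/e$ & $0$
\end{tabular}}
\caption{\label{tab:price} Limit of the price of tuning divided by $\log^d(1/(\delta m))/d!$, as $\delta\to0$ with $m=\delta^{-a}$, $0<a<1$ and $B\geq m/\delta$. Section \ref{sec:background} gives the conditions and defines the classes.}
\end{table}

The lower bounds hold whenever $m\geq1$ and $\delta m\to0$. So for arbitrary $\gamma$ a bounded price requires $m$ to be at least of order $1/\delta$, which is also the order of the largest gain lazy ABC can make. Conversely, for $a>1$ a standard pilot run asymptotically matches the benchmark. The paper also gives the exact minimax $\alpha$ when no tuning is done at all.

Earlier work on tuning has concentrated on methods. \citet{Prangle:2015} eases the regression problem by using a smooth ABC kernel. \citet{Prescott:2020} optimise continuation probabilities in multifidelity ABC, and \citet{Prescott:2024} learn the allocation as the run proceeds. To my knowledge no lower bound on the cost of tuning these algorithms has been given. The closest general theory is on adaptive stratified sampling. It includes convergence to the oracle variance \citep{Etore:2010}, upper and lower bounds on additive regret \citep{Carpentier:2014, Carpentier:2015}, and the poor performance of Neyman allocation after small pilots \citep{Cai:2024}. Here the loss is a ratio, and acceptances are rare enough for it to diverge.

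Several ideas are borrowed. The untuned rule adapts the $1/k$ ensemble of \citet{Hesselbo:1995} to include an initial stage cost, using an envelope argument as in \citet{Shtarkov:1987}. Spreading effort evenly over scales at logarithmic cost is familiar from universal restart strategies \citep{Luby:1993}. A sharp logarithmic minimax variance has also been found for a different rank-based sampling problem, in \emph{Which response should we label?} (arXiv:2612.50684). The algorithms use defensive mixtures \citep{Hesterberg:1995}, and the general lower bound is a constrained risk argument in the spirit of \citet{Brown:1996}.

Section \ref{sec:background} sets up the problem and Section \ref{sec:untuned} treats lazy ABC without tuning. Section \ref{sec:tuning} states the main theorems and the algorithms attaining them. Section \ref{sec:example} constructs the simulators behind the lower bounds, and Section \ref{sec:discussion} discusses limitations. The main theorems are proved in the appendices.

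\section{Lazy ABC} \label{sec:background}

A simulation starts by drawing $\theta$ from the prior. Its \emph{initial stage} produces a state $x$ and decision statistics $\phi=\phi(\theta,x)$. Its \emph{continuation stage} produces a dataset, and hence an ABC acceptance indicator $A$. Write
\[
\gamma(\phi)=\Pr(A=1\mid\phi), \qquad I(h)=\E[h(\theta)A], \qquad z=I(1)>0.
\]
Then $z$ is the acceptance rate, which is the ABC model evidence, and $I(h)/z$ is the ABC posterior mean of $h$. The following conditions are assumed throughout.
\begin{itemize}
\item[C1] An initial stage costs $\delta\in(0,1)$, a continuation costs $1$, and other calculations are free.
\item[C2] $\phi$ is uniformly distributed on $[0,1]^d$.
\end{itemize}
After transforming each coordinate, C2 covers any independent statistics with known continuous distributions.

An iteration of lazy ABC has weight $W=A/\alpha(\phi)$ with probability $\alpha(\phi)$. Otherwise the continuation is skipped and $W=0$. The estimate $\hat I(h)$ is the average of $h(\theta)W$ over iterations.

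\subsection{Notation}

Integrals are over $[0,1]^d$ unless indicated, $|F|$ is the volume of a set $F$, and $0/0=0$. \emph{Monotone} means non-increasing in every coordinate, so that small statistics are the promising ones. Define
\[
V(\alpha)=\Big(\delta+\int\alpha\Big)\int\frac{\gamma}{\alpha}, \qquad V^*=\inf\{V(\alpha): \alpha \text{ monotone},\ 0\leq\alpha\leq1\}.
\]
A budget $B$ buys $N=B/(\delta+\int\alpha)$ iterations, with effective sample size $N\E(W)^2/\E(W^2)=Bz^2/V(\alpha)$. So minimising $V$ is the criterion of \citet{Prangle:2016}. If $\gamma$ is monotone then so is the optimal $\alpha$ found there, and $V^*$ is the unrestricted optimum.

It is convenient to work with \emph{intensities}, which are bounded functions $\nu\geq0$ representing multiples of $\alpha$. Let $T(\nu)=\delta\sup\nu+\int\nu$. This is subadditive, and taking $\alpha=\nu/\sup\nu$ shows that
\begin{equation} \label{eq:Vstar}
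V^*=\inf\Big\{\int\gamma/\nu : \nu \text{ monotone},\ T(\nu)\leq1\Big\}.
\end{equation}
Finally let
\[
v(\phi)=\prod_{i=1}^d\phi_i, \qquad c(\phi)=\delta+v(\phi), \qquad L=\log(1/\delta).
\]
The density of $v(\phi)$ at $u$ is $\log^{d-1}(1/u)/(d-1)!$. Hence
\begin{equation} \label{eq:volume}
\int_{v>s}\frac1v=\frac{\log^d(1/s)}{d!} \quad (0<s\leq1), \qquad |\{v\leq\delta\}|=O(\delta L^{d-1}) \quad (\delta\to0).
\end{equation}

\subsection{Algorithms and their loss}

Three nested classes of algorithms are considered. All may be randomised, and all must have expected cost at most $B$ under every simulator.

In \emph{adaptive lazy ABC}, a function $\alpha_i(\phi)\in(0,1]$ and a coefficient $w_i\geq0$ are chosen before iteration $i$ using all earlier output. When the run ends the coefficients must sum to one, and $\hat I(h)=\sum_i w_i h(\theta_i)W_i$. The error $\sum_i w_i[h(\theta_i)W_i-I(h)]$ is a sum of martingale differences which converges absolutely in mean, so the estimate is unbiased.

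\emph{Pilot-tuned lazy ABC} is the special case in which a fixed number of initial iterations have $\alpha_i\equiv1$, and no choice depends on the output of any later iteration. For fixed decision statistics and positive $\alpha$ this includes the standard and conservative methods of \citet{Prangle:2016}, with or without reuse of the pilot sample.

A \emph{general algorithm} repeatedly either runs an initial stage at a parameter of its choice or continues a stored initial stage, possibly one it has continued before. It learns about the continuation stage only in this way, and may report any estimate. This covers MCMC, SMC, splitting and regression estimators.

The \emph{loss} of an algorithm on a simulator is
\begin{equation} \label{eq:loss}
\frac{B}{V^*}\,\sup_{|h|\leq1}\E\big[(\hat I(h)-I(h))^2\big].
\end{equation}
Equivalently, it is the worst mean squared error of $\hat I(h)/z$ multiplied by the benchmark's effective sample size $Bz^2/V^*$. Apart from rounding of $N$, a fixed $\alpha$ has loss at most $V(\alpha)/V^*$. The \emph{price} for a class is the infimum over its algorithms of the supremum of \eqref{eq:loss} over simulators with $z\geq m/B$. In the second column of Table \ref{tab:price} the supremum is restricted to monotone $\gamma$.

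\section{Lazy ABC without tuning} \label{sec:untuned}

The following bounds on the benchmark are used repeatedly.

\begin{lemma} \label{lem:bench}
Every simulator has $V^*\geq\int c\gamma\geq\delta z$ and $V^*\geq(\int\gamma^{1/2})^2$. If $\gamma$ is monotone then $V^*\geq\int(\delta+2^dv)\gamma$.
\end{lemma}

\begin{proof}
Let $\nu$ be monotone with $T(\nu)\leq1$. Since $\nu\geq\nu(\phi)$ on a box of volume $v(\phi)$, it follows that $c(\phi)\nu(\phi)\leq1$. This gives the first bound. The second is the Cauchy--Schwarz inequality with $\int\nu\leq1$.

For the third, let $F$ be a set $\{\gamma>u\}$ of positive volume. Then $(1+\delta/|F|)\int_F\nu\leq T(\nu)\leq1$, so Cauchy--Schwarz gives $\int_F1/\nu\geq\delta|F|+|F|^2$. The coordinatewise maximum of two independent uniform points has density $2^dv$, and lies in $F$ only if both points do. So $|F|^2\geq\int_F2^dv$, an inequality of the type studied by \citet{Barza:1997}. Integrating over $u$ completes the proof.
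\end{proof}

\begin{theorem} \label{thm:untuned}
\begin{enumerate}
\item[(a)] Over all $\gamma$, $\min_\alpha\sup_\gamma V(\alpha)/V^*$ equals $S_0=1+\int1/c$, and is attained by $\alpha=\delta/c$. For $d=1$, $S_0=1+\log(1+1/\delta)$.
\item[(b)] For $d=1$ and monotone $\gamma$ the value is $1+\frac12\log(1+2/\delta)$, attained by $\alpha(\phi)=\delta/(\delta+2\phi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $f=1/c$ in case (a) and $f=1/(\delta+2\phi)$ in case (b). By Lemma \ref{lem:bench},
\[
V(\delta f)=\Big(1+\int f\Big)\int\gamma/f\leq\Big(1+\int f\Big)V^*.
\]
Conversely suppose $\alpha$ has worst ratio $R<\infty$. Put $\kappa=\delta+\int\alpha$ and $\nu=R\alpha/\kappa$. Then $\int\gamma/\nu\leq V^*$ for every permitted $\gamma$, and $\nu\leq R/\kappa$. Since $R=\delta R/\kappa+\int\nu$, it suffices to show that $R/\kappa\geq1/\delta$ and $\int\nu\geq\int f$.

In case (a) let $\gamma=\ind_C$ for a small cube $C$ with upper corner $t$. Continuing exactly on the box $[0,t]$ shows $V^*\leq c(t)|C|$. Lebesgue's differentiation theorem then gives $\nu\geq f$ almost everywhere, and both inequalities follow.

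In case (b), $\gamma=\ind_{[0,u]}$ gives $\int_0^u1/\nu\leq u(\delta+u)=\int_0^u1/f$. Letting $u\to0$ gives $R/\kappa\geq1/\delta$. As $f^2$ is a positive mixture of these indicators, $\int f^2/\nu\leq\int f$. Now integrate $\nu\geq2f-f^2/\nu$.
\end{proof}

Neither rule involves the ABC tolerance, so the guarantees hold for all tolerances at once (in case (b), all those giving monotone $\gamma$). For $\delta=0.01$ and $d=1$ the two values are $5.6$ and $3.7$, while the benchmark can be up to $101$ times as efficient as standard ABC.

For $d=1$ these rules do not need the distribution of the statistic. At iteration $i\geq2$, replace $\phi$ by the fraction of earlier iterations with a smaller statistic, and always continue at $i=1$. This fraction is unbiased for $\phi$ and $1/\alpha$ is affine, so $\E(W^2)$ does not increase. The fraction is uniform on $\{0,1/(i-1),\ldots,1\}$, so the expected cost of the iteration increases by at most $1/i$.

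\section{Tuning} \label{sec:tuning}

\subsection{Theory}

By \eqref{eq:volume}, the price of not tuning is $S_0\sim L^d/d!$ as $\delta\to0$. The next two theorems show how much of it can be removed. In both, $d$ is fixed and
\[
\ell=\log(1/(\delta m)).
\]

\begin{theorem} \label{thm:lower}
Let $k$ be an entry of Table \ref{tab:price}. As $\delta m\to0$, uniformly over $m\geq1$ and $B\geq m/\delta$, the corresponding price is at least $(k-o(1))\ell^d/d!$. For arbitrary $\gamma$ there are two extensions.
\begin{enumerate}
\item[(a)] The bound with $k=2^{-d}$ holds for all general algorithms whose estimate of $z$ is unbiased.
\item[(b)] The bound with $k=2^{-d}/e$ also holds for estimating the posterior mean of a parameter $\theta\in\{-1,1\}$, the loss being $Bz^2/V^*$ times mean squared error.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix \ref{sec:lower}. \end{proof}

\begin{theorem} \label{thm:upper}
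Fix $a>0$, let $m=\delta^{-a}$ and $B\geq m/\delta$, and let $\delta\to0$.
\begin{enumerate}
\item[(a)] If $a<1$, each price is $(k+o(1))\ell^d/d!$, where $k$ is its entry in Table \ref{tab:price}. The three rows are attained, in both columns, by Algorithm \ref{alg:exact} with $r=1$, Algorithm \ref{alg:exact} with $r=2$, and Algorithm \ref{alg:biased} respectively.
\item[(b)] If $a>1$, Algorithm \ref{alg:exact} with $r=1$ has worst-case loss at most $1+o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix \ref{sec:upper}. \end{proof}

\subsection{Methods} \label{sec:methods}

The algorithms need only $\delta$, $B$ and $d$. In particular they are not told $m$, or whether $\gamma$ is monotone. Set
\[
\eta=1/L,\qquad b=L^{-1/4},\qquad \beta=1-2b-4\eta,\qquad \Lambda=e^{\sqrt L},
\]
and take $\delta$ small enough that $\beta>0$.

A \emph{batch} with intensity $\nu$ consists of $N=\lceil B\sup\nu\rceil$ iterations of lazy ABC with $\alpha=B\nu/N$. Its estimate of $I(h)$ is the sum of $h(\theta)/(B\nu(\phi))$ over its acceptances. The untuned rule, restricted to a range of $c$, gives the intensities
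\[
\nu_{s,t}=\frac{\ind\{s<c\leq t\}}{S(s,t)\,c}, \qquad \text{where } S(s,t)=1+\int_{s<c\leq t}\frac1c.
\]
These have $T(\nu_{s,t})\leq1$. Write $\nu_0=\nu_{0,\infty}=1/(S_0c)$.

Cut each axis at the points $(1+\eta)^{-j}$, $j=1,2,\ldots$, stopping at the first which is at most $\eta\delta$. This divides $[0,1]^d$ into $O(L^{2d})$ \emph{cells}.

Algorithm \ref{alg:exact} tunes on the cells where the pilot has many acceptances. Above a threshold $s$ the pilot cannot exclude an important contribution, and the untuned rule is used there. A lazy pilot raises this threshold from about $\delta m$ to about $(\delta m)^{1/2}$. Halving $\log(1/s)$ in \eqref{eq:volume} is the source of the factor $2^d$.

Algorithm \ref{alg:biased} uses most of its budget only to search for the least promising acceptance. It then samples intensively around that level and ignores everything far beyond it.

\begin{algorithm}[htp]
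\algline \\
{\bf Input:} $r=1$ for a standard pilot or $r=2$ for a lazy pilot.
\begin{enumerate}
\item[1] Run a batch with intensity $\nu_1$. For $r=1$ take $\nu_1\equiv\lfloor\eta B\rfloor/B$, which is standard ABC. For $r=2$ take $\nu_1=\eta\inf_C\nu_0$ on each cell $C$.
\item[2] Let $n_C$ be the number of acceptances in $C$. \emph{Keep} the cells with $n_C\geq L^4$. Set $\hat M=\sum_{C\text{ kept}}n_C/\nu_1(C)$ and $s=(\delta\hat M)^{1/r}/\Lambda$.
\item[3] Let $\hat\nu$ minimise $\sum_{C\text{ kept}}n_C/[\nu_1(C)\nu(C)]$ over intensities $\nu$ which are constant on cells and have $T(\nu)\leq1$.
\item[4] Run a batch with intensity $\nu_2=\eta\nu_0+(1-4\eta)[b\hat\nu+(1-b)\nu_{s,\infty}]$. If $s\geq2$, use $\hat\nu$ in place of $\nu_{s,\infty}$.
\end{enumerate}
{\bf Output:} The estimate from the batch in step 4.\\
\algline
\caption{Lazy ABC with protected tuning \label{alg:exact}}
\end{algorithm}

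\begin{algorithm}[htp]
\algline
\begin{enumerate}
\item[1] Perform steps 1--3 of Algorithm \ref{alg:exact} with $r=2$.
\item[2] Run a batch with intensity $\beta\nu_{s,\infty}$. Let $U$ be the largest value of $c$ among its acceptances, or $U=s$ if there are none.
\item[3] Run a batch with intensity $\nu_3=(\eta\nu_0+b\hat\nu+b\nu_{U/\Lambda,\Lambda U})\ind\{c\leq\Lambda U\}$.
\end{enumerate}
{\bf Output:} The estimate from the batch in step 3.\\
\algline
\caption{Search and truncate \label{alg:biased}}
\end{algorithm}

\section{Example: hidden acceptances} \label{sec:example}

The lower bounds compare a simulator on which lazy ABC works very well with a slight perturbation of it. In both, $\theta$ is uniform on $\{-1,1\}$, the state $x=\phi$ is uniform and independent of $\theta$, and the continuation returns only $A$.

Let $z_0=m/B\leq\delta$ and $K=[0,\delta^{1/d}]^d$. The \emph{base} simulator accepts with probability $\gamma_0=(z_0/\delta)\ind_K$, whatever the value of $\theta$. Its acceptance rate is $z_0$. Continuing exactly on $K$ shows that its benchmark satisfies
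\begin{equation} \label{eq:V0}
V_0^*\leq2\delta z_0.
\end{equation}

A \emph{perturbed} simulator also accepts with a small probability $p$ on a hidden set of $(\theta,\phi)$ values, with $\phi$ outside $K$ and inside a box $Q=[0,t]$. Let $\Delta$ be the resulting increase in acceptance rate. The monotone intensity $\nu=u_0\ind_K+u_1\ind_Q$ has $T(\nu)\leq2\delta u_0+(\delta+|Q|)u_1$ and $\int\gamma/\nu\leq z_0/u_0+\Delta/u_1$. Minimising the product over $u_0$ and $u_1$ bounds the new benchmark:
\begin{equation} \label{eq:V1}
V_1^*\leq\Big(\sqrt{2\delta z_0}+\sqrt{(\delta+|Q|)\Delta}\Big)^2.
\end{equation}

The following outline, made precise in Appendix \ref{sec:lower}, explains the thresholds. Suppose the hidden set fills a fair part of $Q$. Then it dominates \eqref{eq:V1} when $Bp|Q|^2\gg\delta m$. A standard pilot expects at most $Bp|Q|$ hidden acceptances, and a run of any design expects at most $Bp$. So the perturbation can be important but invisible to a standard pilot when $|Q|\gg\delta m$, and to every algorithm when $|Q|\gg(\delta m)^{1/2}$. Effort must be shared among all boxes of these sizes, and \eqref{eq:volume} measures how many there are.

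\section{Discussion} \label{sec:discussion}

Under conditions C1 and C2, this paper has found the leading term of the cost of learning the continuation probability when $m=\delta^{-a}$ and $0<a<1$. In the worst case the difficulty of extrapolating $\gamma$ cannot be removed by better regression or by continual adaptation. Among unbiased algorithms, one lazy pilot and one main run are already optimal to leading order.

Theorems \ref{thm:lower} and \ref{thm:upper} concern very cheap initial stages, and their error terms decay slowly. The constants in the algorithms were chosen to shorten the proofs. For moderate $\delta$ the rules of Theorem \ref{thm:untuned} are the more useful result, either alone or as the design of a pilot run.

Several cases are not covered. The theorems allow one stopping decision and constant costs, and Theorem \ref{thm:upper} uses the known distribution of $\phi$. A correct parametric model for $\gamma$ could exclude the hidden sets and so avoid the lower bounds. The critical case $a=1$ is open. For monotone $\gamma$, Appendix \ref{sec:upper} bounds the price for general algorithms by $O(L^{d-1/4})$, but its true order is not determined.

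\appendix

\section{Proof of Theorem \ref{thm:lower}} \label{sec:lower}

All limits here are as $\ell\to\infty$. Let $r=1$ for pilot-tuned lazy ABC and $r=2$ otherwise. Put
\[
s=(\delta m)^{1/r}e^{\sqrt\ell}, \qquad D=\frac{\log^d(1/s)}{d!}=(1-o(1))\,r^{-d}\,\frac{\ell^d}{d!}.
\]
Since $m\geq1$, $s/\delta\geq e^{\sqrt\ell}$ and $B\geq m/\delta\geq e^\ell$.

Cut each axis at all points $(1+1/\ell)^{-j}$, $j\geq1$. Let $\mathcal C$ consist of the resulting boxes whose upper corner $t$ has $v(t)>s$. Their number $J$ is at most polynomial in $\ell$, and for large $\ell$ they are disjoint from $K$. Each $C\in\mathcal C$ has $|C|=\omega v(t)$, where $\omega=(1+\ell)^{-d}$, and $\int_C1/v=\log^d(1+1/\ell)\sim\omega$. They cover $\{v>s\}$, so \eqref{eq:volume} gives
\begin{equation} \label{eq:count}
J\omega\geq(1-o(1))D.
\end{equation}

Couple runs of an algorithm on the base and perturbed simulators by giving them the same random numbers. In addition, give each continuation in the hidden set an independent coin with success probability $p$, which decides acceptance in the perturbed run. The two runs agree until the first hidden acceptance.

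\subsection{Pilot-tuned and adaptive lazy ABC}

Let $n(\phi)$ be the expectation of $\sum_i\alpha_i(\phi)$ in the base run. Then $\int n$ is the expected number of continuations, so $\int n\leq B$. Take a box $Q=[0,t]$ with $|Q|>s$ and a set $F\subseteq Q\setminus K$ with $|F|\geq\omega|Q|$. Let the hidden set be $\{\phi\in F\}$, with
\[
p=\frac{|Q|^{r-2}}{\ell B}, \qquad \Delta=p|F|.
\]
As $|Q|\geq\delta$ and $m\geq1$, this gives $p\leq z_0/(\ell\delta)\leq1/\ell$. Also
\[
|Q|\Delta\geq\frac{\omega|Q|^r}{\ell B}\geq\frac{\omega e^{\sqrt\ell}}{\ell}\,\delta z_0,
\]
so \eqref{eq:V1} gives $V_1^*\leq(1+o(1))p|F||Q|$.

Let $\mathcal E$ be the event of a hidden acceptance during the pilot if $r=1$, or at any time if $r=2$. A pilot has at most $B$ iterations, so for $r=1$, $\Pr(\mathcal E)\leq Bp|F|\leq1/\ell$. For $r=2$, $\Pr(\mathcal E)\leq p\int n\leq1/\ell$. Outside $\mathcal E$ the two runs use the same sequence $(w_i,\alpha_i)$.

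Let $\sigma_1^2$ be the mean squared error of $\hat I(1)$ in the perturbed run, which may be assumed finite. Given the past, the variance of $W_i$ is at least its expected variance given $\phi_i$, and so is at least $p(1-p)\int_F1/\alpha_i$. Use orthogonality of martingale differences, and then the inequality $\sum_iw_i^2/\alpha_i\geq1/\sum_i\alpha_i$, to get
\[
\sigma_1^2\geq p(1-p)\int_F\E\bigg[\frac{\ind_{\mathcal E^c}}{\sum_i\alpha_i(\phi)}\bigg]d\phi
\geq p(1-p)\Pr(\mathcal E^c)^2\int_F\frac1n.
\]
In the middle expression the $\alpha_i$ can be taken from the base run, and the last step is Cauchy--Schwarz. Hence, uniformly in $Q$ and $F$, the loss on the perturbed simulator is at least
\begin{equation} \label{eq:key}
(1-o(1))\frac{B}{|F||Q|}\int_F\frac1n.
\end{equation}

\paragraph{Arbitrary $\gamma$.} Some $C\in\mathcal C$ has $\int_Cn\leq B/J$, and therefore $\int_C1/n\geq J|C|^2/B$. Take $F=C$, and let $Q$ have the same upper corner. Then \eqref{eq:key} is at least $(1-o(1))J\omega$, and \eqref{eq:count} gives the first two entries of the first column.

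\paragraph{Monotone $\gamma$.} Take $F=Q\setminus K$. Since $p\leq z_0/\delta$, the perturbed acceptance probability is $\max(\gamma_0,p\ind_Q)$, which is monotone. Let
\[
\rho=\sup_{|Q|>s}|Q|^{-2}\int_{Q\setminus K}\frac1n.
\]
By \eqref{eq:key} the worst loss is at least $(1-o(1))B\rho$, so assume $\rho<\infty$. For each such $Q$, Cauchy--Schwarz gives
\[
\rho|Q|^2\int_Qnv^2\geq\Big(\int_{Q\setminus K}v\Big)^2\geq4^{-d}(|Q|^2-\delta^2)^2=(1-o(1))4^{-d}|Q|^4.
\]
Divide by $|Q|^5=v(t)^5$ and integrate over corners $t$ with $v(t)>s$. By \eqref{eq:volume} the right side becomes $(1-o(1))4^{-d}D$. Since $\int_{t\geq\phi}v(t)^{-3}dt\leq2^{-d}v(\phi)^{-2}$, the left side becomes at most $2^{-d}\rho\int n\leq2^{-d}\rho B$. Thus $B\rho\geq(1-o(1))2^{-d}D$. This gives the first two entries of the second column, and its last entry needs no proof.

\subsection{General algorithms}

Now $r=2$. Let $R$ be the algorithm's worst loss, and assume $R\leq\ell^d$ since otherwise there is nothing to prove. Consider the $2J$ disjoint sets $\{\theta=j,\ \phi\in C\}$ with $j=\pm1$ and $C\in\mathcal C$. For one of them, the number $N$ of continuations which the base run makes there has $\E(N)\leq B/(2J)$. Use it as the hidden set, and let $Q$ have the same upper corner as $C$. For $\lambda\in\{1,1/\ell\}$ take
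\[
p=2\lambda J/B, \qquad \text{so that} \qquad \Delta=\lambda J\omega|Q|/B.
\]
Then $p\to0$ because $B\geq e^\ell$. Let $\mathcal E$ be the event of a hidden acceptance. Since $\Pr(\mathcal E^c)=\E[(1-p)^N]$ and $p\E(N)\leq\lambda$, the union bound and Jensen's inequality give
\begin{equation} \label{eq:miss}
\Pr(\mathcal E)\leq\lambda, \qquad \Pr(\mathcal E^c)\geq(1-p)^{\lambda/p}=e^{-\lambda}-o(1).
\end{equation}

Let $\hat z_0$ and $\hat z_1$ be the two runs' estimates of $z_0$ and $z_1=z_0+\Delta$, with root mean squared errors $\sigma_0$ and $\sigma_1$. For large $\ell$, $J\omega\geq1$. Thus $\Delta\geq(\delta m)^{1/2}e^{\sqrt\ell}/(\ell B)$ and $|Q|\Delta\geq\delta z_0e^{2\sqrt\ell}/\ell$. Now $\sigma_i^2\leq RV_i^*/B$, so \eqref{eq:V0} and \eqref{eq:V1} give
\begin{equation} \label{eq:sigmas}
\sigma_0\leq(2R)^{1/2}\ell e^{-\sqrt\ell}\Delta=o(\Delta), \qquad
\sigma_1^2\leq(1+o(1))\frac{R|Q|\Delta}{B}=(1+o(1))\frac{R\Delta^2}{\lambda J\omega}.
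\end{equation}

\paragraph{Any estimator.} Take $\lambda=1$. Outside $\mathcal E$ the estimates agree, so $\Delta\leq|\hat z_1-z_1|+|\hat z_0-z_0|$ there. By Minkowski's inequality,
\begin{equation} \label{eq:twopoint}
\Delta\Pr(\mathcal E^c)^{1/2}\leq\sigma_1+\sigma_0.
\end{equation}
With \eqref{eq:miss} and \eqref{eq:sigmas} this gives $R\geq(1-o(1))J\omega/e$. By \eqref{eq:count} this is the last entry of the first column.

\paragraph{Unbiased estimators.} Take $\lambda=1/\ell$. Then
\[
\Delta=\E[(\hat z_1-\hat z_0)\ind_{\mathcal E}]\leq\lambda^{1/2}(\sigma_1+\sigma_0+\Delta).
\]
So $\sigma_1^2\geq(1-o(1))\Delta^2/\lambda$, and \eqref{eq:sigmas} gives $R\geq(1-o(1))J\omega$. This proves (a).

\paragraph{Posterior means.} Take $\lambda=1$. The two posterior means of $\theta$ are $0$ and $\pm\Delta/z_1$. Redefine $\sigma_i$ as $z_i$ times the root mean squared error for the posterior mean. Then \eqref{eq:sigmas} still holds, and \eqref{eq:twopoint} holds with $\sigma_0z_1/z_0$ in place of $\sigma_0$. As $z_1/z_0\leq1+J$ is at most polynomial in $\ell$, this term is still $o(\Delta)$. This proves (b). \qed

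\section{Proof of Theorem \ref{thm:upper}} \label{sec:upper}

The lower bounds in (a) follow from Theorem \ref{thm:lower}. Below, notation is as in Section \ref{sec:methods}. Limits are as $\delta\to0$, uniformly in $B$ and in simulators with $M=Bz\geq m$.

\subsection{Preliminaries}

A batch with intensity $\nu$ has expected cost at most $BT(\nu)+\delta$. Its number of acceptances with $\phi\in F$ is binomial with mean $B\int_F\nu\gamma$. For $|h|\leq1$ its estimate has absolute bias at most $\int_{\nu=0}\gamma$ and variance at most $B^{-1}\int_{\nu>0}\gamma/\nu$.

In each algorithm the values of $T$ sum to at most $1-\eta$ over at most three batches. Since $3\delta\leq\eta B$ for small $\delta$, the budget is met. Algorithm \ref{alg:exact} has $\nu_1,\nu_2>0$ and gives its pilot iterations coefficient zero. So it is adaptive lazy ABC, and is pilot-tuned when $r=1$.

If $c\geq2\delta$ then $v\geq c/2$. With \eqref{eq:volume} this gives $S_0=O(L^d)$ and
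\begin{equation} \label{eq:S}
S(u,\infty)\leq1+\frac{\log_+^d(2/u)}{d!}\quad(u\geq2\delta), \qquad \sup_{u\geq0}S(u/\Lambda,\Lambda u)=O(L^{d-1/2}),
\end{equation}
where $\log_+=\max(\log,0)$. For the second bound, $\{v\leq\delta\}$ contributes $O(L^{d-1})$. Elsewhere the density of $v$ is at most $L^{d-1}$, so the contribution is at most $L^{d-1}\log(2\Lambda^2)$.

\begin{lemma} \label{lem:pilot}
Let $\Omega$ be the union of the kept cells. There is an event $\mathcal G$, determined by the pilot, with $\Pr(\mathcal G^c)\leq L^{O(1)}e^{-L^2/6}$, on which:
\begin{enumerate}
\item[(i)] $\int_\Omega\gamma/\hat\nu\leq(1+o(1))V^*$;
\item[(ii)] $\int_{\Omega^c\cap\{c\leq u\}}\gamma/(\eta\nu_0)\leq L^{O(1)}u^r/B$ for all $u>0$;
\item[(iii)] $M/2\leq\hat M\leq2M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_C=B\nu_1(C)\int_C\gamma$ be the mean of $n_C$. Let $\mathcal G$ be the event that $|n_C-\mu_C|\leq\eta\mu_C$ for every cell with $\mu_C\geq L^4/2$, and that no other cell is kept. By Chernoff's bounds each cell violates this with probability at most $2e^{-L^2/6}$. On $\mathcal G$, kept cells have $|n_C-\mu_C|\leq\eta\mu_C$ and the others have $\mu_C\leq2L^4$.

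(i) Take a monotone $\nu$ with $T(\nu)\leq1$, and let $\bar\nu\geq\nu$ equal its supremum on each cell. The cells touching a coordinate hyperplane have total volume at most $d\eta\delta$. On the others $\bar\nu(\phi)\leq\nu(\phi/(1+\eta))$. Hence
\[
T(\bar\nu)\leq(1+d\eta)\delta\sup\nu+(1+\eta)^d\int\nu\leq(1+\eta)^d.
\]
So $\bar\nu/(1+\eta)^d$ is a candidate in step 3. For every candidate $\nu'$, the objective there lies between $1-\eta$ and $1+\eta$ times $B\int_\Omega\gamma/\nu'$. Thus $\int_\Omega\gamma/\hat\nu\leq(1+\eta)^{d+1}(1-\eta)^{-1}\int\gamma/\nu$. Now use \eqref{eq:Vstar}.

(ii) For small $\delta$, $c$ varies by at most a factor $2$ within a cell. So for either value of $r$, $\nu_1\geq c^{1-r}/L^{O(1)}$. A cell which is not kept and meets $\{c\leq u\}$ therefore has $\int_C\gamma\leq L^{O(1)}u^{r-1}/B$. There are $L^{O(1)}$ cells, and $1/(\eta\nu_0)\leq LS_0u$ on $\{c\leq u\}$.

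(iii) The same bound on cells with $u=2$ gives $B\int_{\Omega^c}\gamma\leq L^{O(1)}$. This is $o(M)$ since $M\geq\delta^{-a}$. So $\hat M=(1+o(1))B\int_\Omega\gamma=(1+o(1))M$.
\end{proof}

On $\mathcal G$, part (iii) and $V^*\geq\delta z$ give
\begin{equation} \label{eq:s}
s\geq(\delta m/2)^{1/r}/\Lambda, \qquad s^r\leq2BV^*/\Lambda.
\end{equation}
In particular $s/\delta\to\infty$. Write $S=S(s,\infty)$, so that $1\leq S\leq S_0$ always. If $a<1$ then $\ell=(1-a)L$ and $\log\Lambda=o(\ell)$. So on $\mathcal G$, \eqref{eq:S} gives
\begin{equation} \label{eq:Sbound}
S\leq(1+o(1))\,r^{-d}\ell^d/d!.
\end{equation}

In both algorithms the final intensity is at least $\eta\nu_0$ on its support. By Lemma \ref{lem:bench}, $B$ times the conditional variance is therefore always at most $LS_0V^*$. So $\mathcal G^c$ contributes $o(1)$ to the variance part of the loss.

\subsection{Algorithm \ref{alg:exact}}

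The estimate is unbiased given the pilot, so the loss is at most $\E[\int\gamma/\nu_2]/V^*$. Work on $\mathcal G$ and cover the cube by $\Omega$, $\Omega^c\cap\{c\leq s\}$ and $\{c>s\}$. By Lemma \ref{lem:pilot}(ii) and \eqref{eq:s}, the second set contributes at most $L^{O(1)}V^*/\Lambda=o(V^*)$.

If $s\geq2$ the third set is empty, and Lemma \ref{lem:pilot}(i) gives $\int\gamma/\nu_2\leq(1+o(1))V^*$. When $a>1$, \eqref{eq:s} shows that this case always occurs for small $\delta$. This proves (b).

If $s<2$ then
\[
\int\frac{\gamma}{\nu_2}\leq(1+o(1))\bigg[\frac{V^*}{b}+S\int_{c>s}c\gamma\bigg].
\]
Here $1/b=o(L^d)$. By Lemma \ref{lem:bench} the last integral is at most $V^*$. For monotone $\gamma$ it is at most $(1+o(1))2^{-d}V^*$, since $c=(1+o(1))v$ on $\{c>s\}$. With \eqref{eq:Sbound} this gives the first two rows of Table \ref{tab:price}.

\subsection{Algorithm \ref{alg:biased}}

Let $a<1$. Expectations and probabilities in this section are conditional on the pilot.

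\paragraph{Variance.} On $\mathcal G$, cover $\{c\leq\Lambda U\}$ by $\Omega$, $\{U/\Lambda<c\leq\Lambda U\}$ and $\Omega^c\cap\{c\leq U/\Lambda\}$. Lemmas \ref{lem:bench} and \ref{lem:pilot} give
\[
\int_{c\leq\Lambda U}\frac{\gamma}{\nu_3}\leq\frac{1+o(1)+S(U/\Lambda,\Lambda U)}{b}\,V^*+\frac{L^{O(1)}U^2}{\Lambda^2B}.
\]
The first term is $O(L^{d-1/4})V^*$ by \eqref{eq:S}. For the second, $U^2$ is at most $s^2$ plus the sum of $c^2$ over the acceptances in step 2. So
\[
\E(U^2)\leq s^2+\frac{\beta B}{S}\int c\gamma\leq2BV^*,
\]
and the second term has expectation $o(V^*)$. Thus variance contributes $O(L^{d-1/4})$ to the loss.

\paragraph{Bias for arbitrary $\gamma$.} Given $U$, the absolute bias is at most $Z=\int_{c>\Lambda U}\gamma$. Let $\mu$ be the mean measure of the values of $c$ accepted in step 2, and let $H(u)=\mu[u,\infty)$. With $\kappa=S/(\beta B)$, the image of $\gamma(\phi)d\phi$ under $c$ equals $\kappa u\,\mu(du)$ on $(s,\infty)$. A binomial count with mean $H(u)$ is zero with probability at most $e^{-H(u)}$, so $\Pr(U<u)\leq e^{-H(u)}$. As $U\geq s$,
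\[
\E(Z^2)\leq\kappa^2\iint uu'\,e^{-H(\min(u,u')/\Lambda)}\mu(du)\mu(du').
\]

First consider pairs with $1/\Lambda\leq u/u'\leq\Lambda$. Use $uu'\leq(u^2+u'^2)/2$, symmetry and the fact that $H$ is non-increasing. These pairs contribute at most
\[
\kappa^2\int u^2H(u/\Lambda)e^{-H(u/\Lambda)}\mu(du)\leq\frac{\kappa^2}{e}\int u^2\mu(du).
\]
For the remaining pairs suppose by symmetry that $u'<u/\Lambda$, so that $uu'\leq u^2/\Lambda$. Since $\mu\{u':H(u')\leq y\}\leq y$ for all $y\geq0$, it follows that $\int e^{-H(u')}\mu(du')\leq1$. So these pairs contribute at most $(2\kappa^2/\Lambda)\int u^2\mu(du)$.

Finally $\kappa\int u^2\mu(du)=\int_{c>s}c\gamma\leq V^*$. Therefore
\begin{equation} \label{eq:bias}
\frac{B\E(Z^2)}{V^*}\leq\Big(\frac1e+\frac2\Lambda\Big)\frac S\beta.
\end{equation}
This holds for every pilot outcome, so $\mathcal G^c$ again contributes $o(1)$. On $\mathcal G$, \eqref{eq:Sbound} with $r=2$ gives the constant $2^{-d}/e$.

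\paragraph{Bias for monotone $\gamma$.} Work on $\mathcal G$, and use \eqref{eq:bias} elsewhere. Fix $\phi$ with $c(\phi)>\Lambda s$, as other points never contribute to $Z$. Consider the points $\phi'\leq\phi$ with $v(\phi')\geq v(\phi)/\Lambda$. They have $\gamma(\phi')\geq\gamma(\phi)$ and $c(\phi')\geq c(\phi)/\Lambda>s\geq2\delta$, so also $c(\phi')\leq2v(\phi')$. By \eqref{eq:volume} and rescaling, the integral of $1/v$ over these points is $L^{d/2}/d!$. Hence
\[
H(c(\phi)/\Lambda)\geq\tau\gamma(\phi), \qquad \text{where } \tau=\frac{\beta BL^{d/2}}{2\,d!\,S}.
\]
It follows that $\Pr(c(\phi)>\Lambda U)\leq e^{-\tau\gamma(\phi)}$. Minkowski's integral inequality and Lemma \ref{lem:bench} now give
\[
\E(Z^2)^{1/2}\leq\int\gamma e^{-\tau\gamma/2}\leq\tau^{-1/2}\int\gamma^{1/2}\leq(V^*/\tau)^{1/2}.
\]
So bias contributes at most $B/\tau=O(L^{d/2})$ to the loss. The total loss is $O(L^{d-1/4})=o(\ell^d)$, which is the last entry of Table \ref{tab:price}. \qed

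\begin{thebibliography}{99}

\bibitem[Barza et~al.(1997)]{Barza:1997}
Barza, S., Pe\v{c}ari\'c, J. and Persson, L.-E. (1997). Reversed H\"older type inequalities for monotone functions of several variables. \emph{Mathematische Nachrichten} 186, 67--80.

\bibitem[Brown and Low(1996)]{Brown:1996}
Brown, L.~D. and Low, M.~G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24, 2524--2535.

\bibitem[Cai and Rafi(2024)]{Cai:2024}
Cai, Y. and Rafi, A. (2024). On the performance of the Neyman allocation with small pilots. \emph{Journal of Econometrics} 242.

\bibitem[Carpentier and Munos(2014)]{Carpentier:2014}
Carpentier, A. and Munos, R. (2014). Minimax number of strata for online stratified sampling: the case of noisy samples. \emph{Theoretical Computer Science} 558, 77--106.

\bibitem[Carpentier et~al.(2015)]{Carpentier:2015}
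Carpentier, A., Munos, R. and Antos, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. \emph{Journal of Machine Learning Research} 16, 2231--2271.

\bibitem[\'Etor\'e and Jourdain(2010)]{Etore:2010}
\'Etor\'e, P. and Jourdain, B. (2010). Adaptive optimal allocation in stratified sampling methods. \emph{Methodology and Computing in Applied Probability} 12, 335--360.

\bibitem[Hesselbo and Stinchcombe(1995)]{Hesselbo:1995}
Hesselbo, B. and Stinchcombe, R.~B. (1995). Monte Carlo simulation and global optimization without parameters. \emph{Physical Review Letters} 74, 2151--2155.

\bibitem[Hesterberg(1995)]{Hesterberg:1995}
Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. \emph{Technometrics} 37, 185--194.

\bibitem[Luby et~al.(1993)]{Luby:1993}
Luby, M., Sinclair, A. and Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. \emph{Information Processing Letters} 47, 173--180.

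\bibitem[Marin et~al.(2012)]{Marin:2012}
Marin, J.-M., Pudlo, P., Robert, C.~P. and Ryder, R.~J. (2012). Approximate Bayesian computational methods. \emph{Statistics and Computing} 22, 1167--1180.

\bibitem[Prangle(2015)]{Prangle:2015}
Prangle, D. (2015). Lazier ABC. arXiv:1501.05144.

\bibitem[Prangle(2016)]{Prangle:2016}
Prangle, D. (2016). Lazy ABC. \emph{Statistics and Computing} 26, 171--185. arXiv:1405.7867.

\bibitem[Prescott and Baker(2020)]{Prescott:2020}
Prescott, T.~P. and Baker, R.~E. (2020). Multifidelity approximate Bayesian computation. \emph{SIAM/ASA Journal on Uncertainty Quantification} 8, 114--138. arXiv:1811.09550.

\bibitem[Prescott et~al.(2024)]{Prescott:2024}
Prescott, T.~P., Warne, D.~J. and Baker, R.~E. (2024). Efficient multifidelity likelihood-free Bayesian inference with adaptive computational resource allocation. \emph{Journal of Computational Physics} 496. arXiv:2112.11971.

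\bibitem[Shtarkov(1987)]{Shtarkov:1987}
Shtarkov, Y.~M. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23, 175--186.

\bibitem[arXiv:2612.50684(2027)]{Label:2027}
\emph{Which response should we label? Evaluating best-of-$N$ across generation budgets} (2027). arXiv:2612.50684.

\end{thebibliography}

\end{document}
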